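# On the level statistics compatible with the universal eigenvalue density of the Wigner reaction matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov has computed the mean density of complex eigenvalues of the Wigner $K$-matrix for an absorbing chaotic system with broken time-reversal invariance. We determine how far this result extends among unitarily invariant Hamiltonians, as measured by the limiting probability of a spectral gap of $s$ mean spacings. We construct ensembles whose $K$-matrix eigenvalue density is exactly that of the GUE, for every matrix size, number of channels, coupling, energy and absorption. Their gap probability is nevertheless at least $e^{-\pi s-O(\log^2 s)}$, instead of decaying like $e^{-\pi^2s^2/8}$. The rate $\pi$ is optimal: the one-channel formula at the band centre, for a single value of the absorption, already forces the bound $O(s^2e^{-\pi s})$ there. If the first $m$ correlation functions of the eigenvalues and the law of the $m$-channel matrix are prescribed, the optimal rate is $m\pi$. We also show that at finite size, under an exponential moment condition, the one-channel densities at all complex energies determine the densities for any number of channels.

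## 1. Introduction

Let a wave-chaotic cavity be described by an $N\times N$ Hermitian matrix $H$, and let it be coupled to $M$ channels by a fixed $N\times M$ matrix $W$ of rank $M$. From outside, the cavity is seen through its Wigner reaction matrix

$$K(z)=W^\dagger (z-H)^{-1}W,\qquad z=E+i\alpha, \tag{1}$$

where $\alpha>0$ accounts for absorption; see [2] for a review. If the columns of $W$ are the first $M$ basis vectors, $K(z)$ is the $M\times M$ corner of the resolvent, which we denote by $G_M(z)$.

In this paper an *ensemble* is a random $H$ whose law is invariant under unitary conjugation, and angular brackets denote expectation. The reference ensemble is the GUE, with weight $e^{-N\operatorname{Tr}H^2/2}$ and mean level spacing $\Delta(E)=2\pi/(N\sqrt{4-E^2})$.

Write the eigenvalues of $G_M$ as $u-iv$. Take $E=0$ and let $N\to\infty$ with $y=2\pi\alpha/\Delta$ fixed. Using the nonlinear $\sigma$-model, Fyodorov [1] found that in the zero-dimensional case, which corresponds to the GUE, their mean density is

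$$\rho_M(u,v;y)=\frac{(-1)^{M-1}}{4\pi (M-1)!}(\partial_u^2+\partial_v^2)\int_{-1}^1(x-\lambda)^M\,\partial_x^{M-1}\frac{e^{-y(x-\lambda)}}{(x-\lambda)^2}\,d\lambda, \tag{2}$$

where $x=(u^2+v^2+1)/2v$. This density also governs the mean density of resonances [4]. For one channel it reduces to the earlier formula [3]

$$\rho_1(u,v;y)=\frac{e^{-yx}}{2\pi v^2}\big(y\cosh y+(yx-1)\sinh y\big). \tag{3}$$

For which level statistics can such formulas hold? Without absorption there is almost no restriction. Aizenman and Warzel [5] showed that the one-channel law is then Cauchy under mild stationarity assumptions, with or without level repulsion. With absorption the law is expressed through ratios of characteristic polynomials (see [3], and [6] for the lossless matrix case). The known universality of these ratios [7] concerns ensembles that have sine-kernel statistics.

In number theory, Tao and Lagarias–Rodgers [10] have constructed processes that imitate the sine process on band-limited test functions. These do not answer our question, because their ratios already differ from the sine-kernel ones [11].

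We measure departure from Wigner–Dyson statistics by the gap probability

$$\mathcal P_N(s;E)=\operatorname{Prob}\big\{H\text{ has no eigenvalue in }\big(E-\tfrac s2\Delta(E),\,E+\tfrac s2\Delta(E)\big)\big\}.$$

For the GUE its limit is $\exp(-\pi^2s^2/8+O(\log s))$ [12]. Below, densities and correlation functions at finite $N$ are understood as measures. Our first result says that the many-channel densities contain no more information than the one-channel densities.

**Theorem 1.** *Take two ensembles of the same size $N$, each with $\langle e^{c\|H\|}\rangle<\infty$ for some $c>0$. Suppose that $G_1(z)$ has the same law in both, for every $z$ with $\operatorname{Im}z>0$. Then $K(z)$ has the same mean eigenvalue density in both, for all $M$, $W$ and $z$.*

The main result is the following example.

**Theorem 2.** *For every integer $m\ge1$ there is a sequence of ensembles, one of each size $N$, with these properties.*

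*(a) For all $N,M,W,z$, the correlation functions of orders $1,\dots,m$ of the eigenvalues of $K(z)$ are exactly those for the GUE of size $N$. For $N\ge m$ the matrix $G_m(z)$ has exactly its GUE law.*

*(b) For every $|E|<2$ and all $s\ge s_0(m,E)$,*

$$\liminf_{N\to\infty}\mathcal P_N(s;E)\ge \exp\big(-m\pi s-C_m\log^2s\big).$$

No example can have a smaller exponential rate, even if much less than (a) is required.

**Theorem 3.** *Fix $m\ge1$ and one value $y>0$, and put $z=iy\Delta(0)/2\pi$. Suppose that a sequence of ensembles satisfies*

$$\langle\phi(G_m(z))\rangle-\langle\phi(G_m(z))\rangle_{\rm GUE}\to0$$

*for every bounded continuous $\phi$. For $m=1$ this means that the law of $G_1(z)$ converges weakly to (3). Then for all $s\ge3$,*

$$\limsup_{N\to\infty}\mathcal P_N(s;0)\le C_{m,y}\,s^{2m^2}e^{-m\pi s}.$$

Thus the zero-dimensional result of [1] extends to spectra with exponentially decaying gap probability, down to the rate $\pi$ and no further. The proofs do not use the $\sigma$-model or formula (2).

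## 2. Derivation of the main results

### 2.1. General exposition of the method

Let $E_1,\dots,E_N$ be the levels and put $Z(w)=\det(w-H)$. Let $\mathcal R_k$ be the set of rational functions $r=R_1/R_2$ with $\deg R_1\le\deg R_2\le k$ and no real zeros of $R_2$. For a finite real configuration $\mathbf a$ put

$$f_r(\mathbf a)=\prod_j r(a_j).$$

We call two laws of configurations *$k$-equivalent* if they give the same mean to $f_r$ for every $r\in\mathcal R_k$. We first show that $2m$-equivalence implies property (a). We then open gaps in the GUE spectrum without leaving its equivalence class.

Gaussian couplings link $K$ to the functions $f_r$. Let $\Xi$ be an $N\times m$ matrix of standard complex Gaussians, independent of $H$, and put

$$T=\Xi^\dagger\Xi,\qquad \tilde K=\Xi^\dagger(z-H)^{-1}\Xi .$$

By unitary invariance, $T^{-1/2}\tilde KT^{-1/2}$ is independent of $T$ and has the law of $G_m(z)$. Moreover,

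$$\operatorname{Tr}\tilde K=\sum_n\frac{\gamma_n}{z-E_n}=:\tilde u-i\tilde v,$$

where the $\gamma_n$ are independent Gamma variables of shape $m$, independent of the levels. Averaging over them gives, for $p,q\ge\alpha$,

$$\Big\langle \exp\Big(-\frac{pq-\alpha^2}{\alpha}\tilde v+i(q-p)\tilde u\Big)\Big\rangle=\Big\langle\Big(\frac{Z(z)Z(\bar z)}{Z(E+ip)Z(E-iq)}\Big)^m\Big\rangle. \tag{4}$$

The next lemma shows that ratios of a fixed order control arbitrarily many channels. Its proof combines Girko's Hermitization with the relation between ratios and Giambelli's formula used in [9]. The facts about symmetric functions can be found in [13].

**Lemma 1.** *Let two ensembles of size $N$ be $2m$-equivalent, each with $\langle e^{c\|H\|}\rangle<\infty$ for some $c>0$. Then for all $M,W,z$ they give the same correlation functions of orders at most $m$ for the eigenvalues of $K(z)$. If $N\ge m$, they also give the same law to $G_m(z)$.*

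*Proof.* Put $k=2m$.

*Step 1: characters.* Take $r(t)=\prod_{j=1}^k(1+p_jt)/(1-iq_jt)$ with real $p_j,q_j$. The mean of $f_r$ is a smooth function of these parameters. It is the same in both ensembles when all $q_j\neq0$, so its Taylor coefficients at the origin agree. Up to powers of $i$, these coefficients are the means of products of $k$ elementary and $k$ complete symmetric polynomials of the levels.

A Schur polynomial of hook shape is a linear combination of products of one elementary and one complete polynomial. By Giambelli's formula, a Schur polynomial $\chi_\lambda$ with $\lambda_{k+1}\le k$ is a determinant of order at most $k$ whose entries are hook Schur polynomials. Hence $\langle\chi_\lambda(H)\rangle$ agrees in the two ensembles for all such $\lambda$.

*Step 2: matrix elements.* Let $\mathcal A_l$ be the span of the matrix elements of all tensor products of $l$ exterior powers and $l$ symmetric powers of $H$. Clearly $\mathcal A_l\mathcal A_{l'}\subset\mathcal A_{l+l'}$.

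By Pieri's rules, $k$ symmetric powers produce diagrams with at most $k$ rows, and each exterior power adds at most one box to each row. So only irreducible representations $\pi_\lambda$ with $\lambda_{k+1}\le k$ occur in $\mathcal A_k$. Invariance and Schur's lemma give

$$\langle\pi_\lambda(H)\rangle=\frac{\langle\chi_\lambda(H)\rangle}{\dim\pi_\lambda}\,\mathbf 1 .$$

Every element of $\mathcal A_k$ therefore has the same mean in both ensembles.

*Step 3: singular values.* For a fixed complex $N\times N$ matrix $A$ write

$$\mathcal H_A=\begin{pmatrix}0&A-H\\A^\dagger-H&0\end{pmatrix}=\mathcal B-\mathcal J(H\oplus H),$$

where $\mathcal B$ and $\mathcal J$ are constant. For small $t$,

$$\det(1-t\mathcal H_A)=\det(1-t\mathcal B)\,\det\big(1+t(1-t\mathcal B)^{-1}\mathcal J(H\oplus H)\big).$$

Expand the last determinant in traces of exterior powers, and its reciprocal in traces of symmetric powers. Each such power of $H\oplus H$ is a direct sum of products of two powers of $H$ of the same kind. Thus all Taylor coefficients of $\det(1-t\mathcal H_A)/\det(1-t'\mathcal H_A)$ lie in $\mathcal A_2$. Differentiating in $t'$ at $t'=t$ gives $\operatorname{Tr}\mathcal H_A^{\,n}\in\mathcal A_2$ for every $n$.

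For $j\le m$, the means $\langle\prod_{i=1}^j\operatorname{Tr}\mathcal H_{A_i}^{\,n_i}\rangle$ therefore agree. They are the moments of a finite measure on $\mathbb R^j$, the mean product of the eigenvalue counting measures of the $\mathcal H_{A_i}$. This measure has an exponential moment, so it is the same in both ensembles. Consequently

$$\Big\langle\prod_{i=1}^j\log|\det(A_i-H)|\Big\rangle \tag{5}$$

agrees whenever $\prod_i\log|t_i|$ is integrable against that measure.

*Step 4: eigenvalues.* Take $A(w)=z-wWW^\dagger$. The matrix $K$ is invertible because its imaginary part is negative definite, and its eigenvalues $K_c$ satisfy

$$\det(A(w)-H)=Z(z)\prod_c(1-wK_c).$$

If $\sigma_n$ are the singular values of $A(w)-H$, then

$$\sum_n|\log\sigma_n|\le 2N\log_+\|A(w)-H\|+\big|\log|Z(z)|\big|+\sum_c\big|\log|1-wK_c|\big|.$$

Since $|Z(z)|\ge\alpha^N$ and $|K_c|\le\|W\|^2/\alpha$, the $m$-th moment of the right side is locally integrable in $w$. So (5), with $A_i=A(w_i)$, is the same locally integrable function of $w_1,\dots,w_j$ in both ensembles. Taking the distributional Laplacian in each $w_i$ gives equality of the $j$-th moment measures of the points $1/K_c$. This is the first claim.

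*Step 5: the matrix $G_m$.* For Hermitian $B$ and complex $C$, Gaussian integration gives

$$\big\langle e^{i\operatorname{Tr}(BT+C\tilde K+C^\dagger\tilde K^\dagger)}\big\rangle=\langle f_r\rangle,\qquad r(t)=\det\Big(1-iB-\frac{iC}{z-t}-\frac{iC^\dagger}{\bar z-t}\Big)^{-1}.$$

Here $r\in\mathcal R_{2m}$. The joint law of $(T,\tilde K)$ therefore agrees, and so does the law of $G_m(z)$. ∎

*Proof of Theorem 1.* For $m=1$, the law of $G_1(z)$ determines that of $\tilde K$, and hence the right side of (4). The function

$$\Big\langle\frac{Z(z_1)Z(z_2)}{Z(w_1)Z(w_2)}\Big\rangle$$

is a polynomial in $z_1,z_2$ and is holomorphic for $\operatorname{Im}w_1>0>\operatorname{Im}w_2$. By (4), the two ensembles give it the same value when $z_1=\bar z_2=z$ and $w_1,w_2$ lie on vertical rays. The identity theorem, applied first in $w_1,w_2$ and then in $z_1,z_2$, gives equality throughout.

So the means in Step 1, with $k=2$, agree for $q_1>0>q_2$. This quadrant determines the Taylor coefficients at the origin, and Steps 1–4 apply with $m=1$. ∎

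### 2.2. Construction of the ensembles

The construction rests on an identity that expresses $f_r$ at one configuration through its values at configurations differing from a second one in at most $k$ points.

Let $n>k$, and let $\mathbf a,\mathbf b\in\mathbb R^n$ have $2n$ distinct entries. Put $Z_a(t)=\prod_j(t-a_j)$ and $Z_b(t)=\prod_i(t-b_i)$. The Lagrange interpolation matrices

$$L_{ij}=\frac{Z_a(b_i)}{Z_a'(a_j)(b_i-a_j)},\qquad \tilde L_{ji}=\frac{Z_b(a_j)}{Z_b'(b_i)(a_j-b_i)}$$

are inverse to each other. For index sets $I,J$ of equal size, let $\mathbf a^{J\to I}$ be obtained from $\mathbf a$ by replacing $(a_j)_{j\in J}$ with $(b_i)_{i\in I}$, in the order of the indices.

**Lemma 2.** *For every $r\in\mathcal R_k$,*

$$f_r(\mathbf b)=\sum_{|I|=|J|\le k}c_{I,J}\,f_r(\mathbf a^{J\to I}), \tag{6}$$

*where the real coefficients do not depend on $r$. With $l=|I|$ they are*

$$c_{I,J}=(-1)^{k-l}\binom{n-l-1}{k-l}\det L_{I,J}\,\det\tilde L_{J,I}.$$

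*Proof.* Let $\Pi$ be the space of polynomials of degree less than $n$. The multiples of $R_2$ have codimension at most $k$ in $\Pi$, and multiplication by $r$ maps them into $\Pi$. Choose a basis $\psi_1,\dots,\psi_n$ of $\Pi$ with $r\psi_\nu\in\Pi$ for $\nu>k$.

Put $\Psi_{\mathbf a}=[\psi_\nu(a_j)]_{j,\nu}$ and $\Phi_{\mathbf a}=[r(a_j)\psi_\nu(a_j)]_{j,\nu}$. Then $f_r(\mathbf a)=\det\Phi_{\mathbf a}/\det\Psi_{\mathbf a}$. Interpolation is exact on $\Pi$, so $\Psi_{\mathbf b}=L\Psi_{\mathbf a}$, and $\tilde L\Phi_{\mathbf b}-\Phi_{\mathbf a}$ has at most $k$ nonzero columns. Hence

$$h(t)=\det\big((1-t)\Phi_{\mathbf a}+t\tilde L\Phi_{\mathbf b}\big)/\det\Psi_{\mathbf a}$$

has degree at most $k$, and $h(1)=f_r(\mathbf b)$.

Expand by rows and use $\det\Psi_{\mathbf a^{J\to I}}=\det L_{I,J}\det\Psi_{\mathbf a}$. This gives

$$h(t)=\sum_{l=0}^n t^l(1-t)^{n-l}\sum_{|I|=|J|=l}\det L_{I,J}\det\tilde L_{J,I}\,f_r(\mathbf a^{J\to I}).$$

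The value $h(1)$ is the sum of the coefficients of $t^0,\dots,t^k$. Formula (6) follows from $\sum_{i=0}^{k-l}(-1)^i\binom{n-l}{i}=(-1)^{k-l}\binom{n-l-1}{k-l}$. ∎

We use (6) with $\mathbf a$ typical and $\mathbf b$ containing a gap. Probability added at $\mathbf b$ can then be compensated by a signed correction on nearly typical configurations.

For a large integer $s$ put

$$\ell=s^2,\qquad \mathcal W=[-\ell,\ell],\qquad\delta=s^{-6},\qquad D=D_0\log s .$$

Call a configuration in $\mathcal W$ *regular* if its points are at least $\delta$ apart, and the number of points in every subinterval differs from the length of that subinterval by at most $D$.

For the sine process, the count in an interval of length $t$ is a sum of independent Bernoulli variables, with mean $t$ and variance $O(\log(2+t))$ [14]. Apply Bernstein's inequality to the intervals $[-\ell,j]\subset\mathcal W$ with integer $j$. For a large absolute constant $D_0$, all their discrepancies are below $D/4$ with probability tending to one as $s\to\infty$. The mean number of pairs closer than $2\delta$ is $O(\ell\delta)$. These events imply regularity, and their probabilities are continuous under the convergence of the GUE to the sine process. Thus, for large $s$, a rescaled bulk window of the GUE is regular with probability at least $0.9$ once $N$ is large.

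**Lemma 3.** *Let $s\ge s_0(k)$. Let*

$$P(\mathbf a)\propto\prod_{i<j}(a_i-a_j)^2\prod_j\omega(a_j) \tag{7}$$

*be a probability density on $\mathcal W^n$, with $\omega$ positive and log-concave. Suppose that regular configurations have probability at least $1/2$. Then there is a $k$-equivalent probability law $P^*$ on $\mathcal W^n$ under which $(-s/2,s/2)$ is empty with probability at least $\exp(-k\pi s/2-C_k\log^2s)$.*

The proof is in Appendix A. It is explicit, so $P^*$ depends measurably on $\omega$. To change the level statistics throughout the bulk, we apply the lemma in a number of windows proportional to $N$. We decouple these windows with auxiliary bonds, as in the Edwards–Sokal construction [15].

*Proof of Theorem 2.* Put $k=2m$, and fix a large integer $s$ and $N\ge s^5$. Take GUE levels and an independent $\theta$, uniform on $[0,s^5]$. Around each point $c_i=(\theta+is^5)/N$, $i\in\mathbb Z$, with $|c_i|\le2-1/s$, place the window $c_i+\Delta(c_i)\mathcal W$. Its half-length is at most $2\pi s^{5/2}/N$. The windows are therefore disjoint and lie in $[-3,3]$.

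*Decoupling.* Call a window *free* if it contains at most $3s^2$ levels. Condition on $\theta$, on the number of levels in each window, and on all levels outside the free windows. For $t,t'$ in windows $i\ne j$,

$$t-t'=\frac{(t-c_j)(c_i-t')}{c_i-c_j}\Big(1+\frac{(t-c_i)(t'-c_j)}{(t-c_j)(c_i-t')}\Big).$$

The last bracket is $1+O(s^{-5}(i-j)^{-2})$, and two free windows contain at most $9s^4$ such pairs. The conditional density of the free windows is thus proportional to

$$\prod_iP_i\,\prod_{i<j}e^{U_{ij}},\qquad |U_{ij}|\le\epsilon_{ij}:=\frac{C}{s(i-j)^2},$$

where $U_{ij}$ depends only on the levels in windows $i$ and $j$. After rescaling, each $P_i$ has the form (7). Its weight is a Gaussian times even powers of linear functions that do not vanish in the window, so it is positive and log-concave.

Given the levels, join each pair of free windows independently with probability $1-e^{-\epsilon_{ij}-U_{ij}}\le2\epsilon_{ij}$. In the joint density of levels and bonds, an unjoined pair contributes the constant $e^{-\epsilon_{ij}}$. Now condition also on the bonds and on the levels in windows that carry a bond, and let $\mathcal F$ denote all the conditioning so far. Given $\mathcal F$, the free windows without bonds are independent and have the densities $P_i$.

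*Replacement.* Call such a window *active* if $P_i$ gives probability at least $1/2$ to regular configurations. In every active window, independently, replace $P_i$ with $P_i^*$. Each $f_r$ factorizes over the windows, and $\mathcal R_k$ is invariant under affine changes of variable. The conditional mean of $f_r$ given $\mathcal F$ is therefore unchanged. The resulting law $\mu_{N,s}$ of the levels is $k$-equivalent to the GUE.

*Gap probability.* Let $|E|<2-1/s$ and let $N$ be large. With probability $2s^{-5}$, some centre lies within $1/N$ of $E$. Given its offset from $E$, the corresponding GUE window is irregular with probability at most $0.1+o(1)$. By Markov's inequality, its conditional probability of being regular, given $\mathcal F$, is at least $1/2$ outside an event of probability $0.2+o(1)$. When this holds, the window is necessarily free. It carries a bond with probability $O(1/s)$. So it is active with probability at least $1/2$ for large $N$.

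Since $\Delta(E)/2>1/N$, a gap created in this window contains the interval of length $(s-1)\Delta(E)$ centred at $E$. Lemma 3 and Fatou's lemma, applied to the offset, give under $\mu_{N,s}$

$$\liminf_{N\to\infty}\mathcal P_N(s-1;E)\ge s^{-5}\exp(-m\pi s-C\log^2s).$$

Finally, choose the integer $s\ge s_0$ at random with probability proportional to $s^{-2}$. Draw the levels from $\mu_{N,s}$ if $N\ge s^5$, and from the GUE otherwise. Supply independent Haar eigenvectors. This ensemble satisfies (b), where for real $s$ we use the component with index $\lceil s\rceil+1$. It is $2m$-equivalent to the GUE, and $\|H\|\le\max(3,\|H_{\rm GUE}\|)$. Lemma 1 gives (a). ∎

### 2.3. Optimality of the exponential rate

In this subsection $\Delta=\pi/N$ and $\eta=y/2\pi$. We use the following case of [8, Theorem 1.3.2]. For distinct $z_1,\dots,z_k,w_1,\dots,w_k$ with $w_j\notin\mathbb R$, and with $\varsigma_j=\operatorname{sgn}\operatorname{Im}w_j$,

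$$\lim_{N\to\infty}\Big\langle\prod_{j=1}^k\frac{Z(z_j\Delta)}{Z(w_j\Delta)}\Big\rangle_{\rm GUE}
=\det\Big[\frac{e^{i\pi\varsigma_j(w_j-z_l)}}{w_j-z_l}\Big]_{j,l}\Big/\det\Big[\frac1{w_j-z_l}\Big]_{j,l}. \tag{8}$$

*Proof of Theorem 3.* The assertion about (3) is checked in Appendix B. Put $e_n=E_n/\Delta$ and

$$X_N(w)=\prod_n\frac{e_n-i\eta}{e_n-w}.$$

Let $\iota_N$ be the indicator that no $e_n$ lies in $(-s/2,s/2)$. Let $\mathcal D$ be the plane slit along the real rays $|w|\ge s/2$.

*Step 1: compactness.* The mean level density of the GUE is even and is $O(N)$. Its levels are determinantal with a Hermitian kernel, so the variance of $\sum_n\phi(E_n)$ is at most $\langle\sum_n|\phi(E_n)|^2\rangle$. Hence the entries of $\tilde K/N$ have bounded second moments for the GUE. Since $T/N\to\mathbf 1$, the hypothesis shows that in the given ensembles $G_m(z)$ is tight, and so is

$$\Delta\operatorname{Tr}\tilde K=\sum_n\frac{\gamma_n}{i\eta-e_n}.$$

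Put $S_N=\sum_n(i\eta-e_n)^{-1}$, and note that $\sum_n|i\eta-e_n|^{-2}\le|S_N|/\eta$. Given the levels, the displayed sum has mean $mS_N$ and variance at most $m|S_N|/\eta$. By Chebyshev's inequality, $S_N$ is tight.

Comparing $(w-e_n)^{-1}$ with $(i\eta-e_n)^{-1}$ gives $|X_N'/X_N|\le C|S_N|$ on each compact subset of the upper half-plane $\mathbb C_+$. When $\iota_N=1$, the same holds on compact subsets of $\mathcal D$. Also $X_N(i\eta)=1$.

Take a subsequence realizing the upper limit of $\mathcal P_N(s;0)$. By Montel's theorem we may assume that $(X_N,\iota_NX_N,\iota_N)$ converges in law to some $(X,Y,\iota)$. Here $X$ is holomorphic and zero-free in $\mathbb C_+$, $Y$ is holomorphic in $\mathcal D$, and $Y=\iota X$ in $\mathbb C_+$. We may also assume that $G_m(z)$ and the corresponding GUE objects converge in law.

*Step 2: the covariance on a ray.* In (4), replace $p,q$ with $p\Delta,q\Delta$. The left side becomes the mean of a fixed bounded continuous function of $\Delta\operatorname{Tr}\tilde K$. Since $|X_N(ip)|\le1$ for $p\ge\eta$, the quantity $\langle X(ip)^m\overline{X(iq)}{}^{\,m}\rangle$ has its GUE value for all $p,q\ge\eta$.

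To find the form of this value, use (8) with $k=2m$. Take the arguments on the imaginary axis with $|z_j|\le\eta\le|w_j|$, and put $m$ of the $z_j$ and $m$ of the $w_j$ in each half-plane. All these ratios have modulus at most one. By bounded convergence, (8) holds for the limiting function, and the arguments may then be allowed to coalesce.

By Laplace expansion and Cauchy's determinant, the right side of (8) is

$$e^{i\pi\sum_j\varsigma_jw_j}\prod_{\varsigma_j=1,\ \varsigma_l=-1}(w_j-w_l)^{-1}$$

times a polynomial of degree at most $m$ in each $w_j$. This form is preserved as $z_j\to\pm i\eta$. Hence, for $w=ip$ and $w'=iq$,

$$\big\langle X(w)^m\overline{X(w')}{}^{\,m}\big\rangle=e^{i\pi m(w-\bar w')}\frac{R(w,\bar w')}{(w-\bar w')^{m^2}}. \tag{9}$$

Here $R$ is a polynomial of degree at most $m^2$ in each variable, depending only on $m$ and $y$.

*Step 3: continuation off the ray.* Integrability away from the ray has to be proved. Use the disc coordinate $\xi=(w-2i\eta)/(w+2i\eta)$, in which the ray is $[-1/3,1)$. Write $X^m=\sum_jx_j\xi^j$. Write the right side of (9) as $\sum_{j,l}r_{jl}\xi^j\bar\xi'^{\,l}$, a series converging in the unit bidisc.

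The coefficient $x_j$ is the limit of divided differences of order $j$ at real nodes tending to zero. By (9), their mean squared moduli tend to $r_{jj}$. Fatou's lemma and Cauchy's estimate give $\langle|x_j|^2\rangle\le r_{jj}\le C_\varrho\varrho^{-2j}$ for every $\varrho<1$. The series for $X^m$ therefore converges in $L^2$, locally uniformly in the disc.

The identity theorem now extends (9) to all $w,w'\in\mathbb C_+$. In particular, for $|w|\ge1$,

$$\langle|X(w)|^{2m}\rangle\le B(w):=C\Big(\frac{|w|^2}{\operatorname{Im}w}\Big)^{m^2}e^{-2\pi m\operatorname{Im}w}. \tag{10}$$

*Step 4: the gap.* The map $\zeta\mapsto s\zeta/(1+\zeta^2)$ takes the unit disc conformally onto $\mathcal D$. Let $w_\theta$ be the image of $\varrho e^{i\theta}$, where $\varrho=1-1/s$. Then $|w_\theta|\ge1$. Write $\operatorname{Av}$ for the average over $0<\theta<\pi$.

If $\iota_N=1$, then $\log|X_N|$ is harmonic in $\mathcal D$ and symmetric under conjugation. Therefore

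$$\operatorname{Av}\log|X_N(w_\theta)|=\log|X_N(0)|\ge0 .$$

Jensen's inequality gives

$$\iota_N\,e^{-\operatorname{Av}\log B(w_\theta)}\le\operatorname{Av}\frac{|\iota_NX_N(w_\theta)|^{2m}}{B(w_\theta)}.$$

The closed arc is a compact subset of $\mathcal D$, and $1/B$ is bounded on it. So this inequality passes to $(\iota,Y)$. Taking expectations and using (10), we get

$$\langle\iota\rangle\le\exp\big(\operatorname{Av}\log B(w_\theta)\big).$$

Termwise integration of the power series of the map gives

$$\operatorname{Av}\operatorname{Im}w_\theta=\frac{2s}{\pi}\arctan\varrho\ge\frac s2-\frac2\pi .$$

Also $|w_\theta|^2/\operatorname{Im}w_\theta=s\varrho/((1-\varrho^2)\sin\theta)$. The average of its logarithm is $\log\big(2s\varrho/(1-\varrho^2)\big)\le\log s^2$. Hence $\langle\iota\rangle\le C_{m,y}s^{2m^2}e^{-m\pi s}$. ∎

**Remark 1.** The ensembles of Theorem 2 satisfy the hypothesis of Theorem 3. At the band centre their gap probability therefore has exponential rate exactly $m\pi$. No finite number of correlation functions of the $K$-matrix eigenvalues implies the Gaussian tail, even when they are known for every number of channels.

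**Remark 2.** The same ensembles reproduce other GUE observables exactly. Taking $A(w)=w+iWW^\dagger$ in (5) shows that the resonances, the eigenvalues of $H-iWW^\dagger$, have the GUE correlation functions up to order $m$. Differentiating the ratios shows that the levels have the GUE correlation functions up to order $2m$. For $m=1$, all ratios of two characteristic polynomials over two have their GUE means. These ratios are the random-matrix counterpart of Farmer's conjecture for the zeta function [16].

**Remark 3.** Our ensembles are mixtures over the scale of the inserted gaps, and $\mathcal P_N$ is an ensemble probability. We do not claim that their level statistics are self-averaging.

In conclusion, among unitarily invariant Hamiltonians the GUE density of complex $K$-matrix eigenvalues forces exponential decay of the gap probability at the band centre, with the sharp rate $\pi$. The optimal subexponential factor and the corresponding rates in the orthogonal and symplectic classes are not determined here.

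## Appendix A: opening a gap in one window

We prove Lemma 3. Regular configurations exist, so $|n-2\ell|\le D$; in particular $k<n\le3s^2$. Write $X\lesssim Y$ for $X\le e^{C\log^2s}\,Y$, with $C$ depending only on $k$. This notation absorbs all fixed powers of $s$.

*Step 1: moving one level.* Put $F(t)=Z_a(t)^2\omega(t)$ and $\mu_j=Z_a'(a_j)^2\omega(a_j)$. Let $\mu_-$ and $\mu_+$ be the smallest and largest of the $\mu_j$. Replacing $a_j$ with $t$ multiplies $P$ by

$$\frac{F(t)}{(t-a_j)^2\mu_j}.$$

The integral of this factor over $t\in\mathcal W$ has $P$-mean $2\ell$. Let $\mathcal G$ be the set of regular $\mathbf a$ for which the sum of these $n$ integrals is at most $8n\ell$. By Markov's inequality, $P(\mathcal G)\ge1/4$. On $\mathcal G$ we have $\int_{\mathcal W}F\lesssim\mu_-$.

If $a_i<a_j$ are neighbouring points, then $F(t)/((t-a_i)^2(t-a_j)^2)$ is log-concave on $[a_i,a_j]$. Hence, for $0\le\vartheta\le1$,

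$$F\big((1-\vartheta)a_i+\vartheta a_j\big)\ge\vartheta^2(1-\vartheta)^2(a_j-a_i)^2\mu_i^{1-\vartheta}\mu_j^{\vartheta}. \tag{11}$$

Integrate this over the middle third of an interval adjacent to a point where $\mu_+$ is attained. On $\mathcal G$ this gives $\mu_+^{1/3}\mu_-^{2/3}\lesssim\mu_-$, so $\mu_+\lesssim\mu_-$. Applying (11) again, we obtain

$$\mu_+\lesssim F(t) \tag{12}$$

for $\mathbf a\in\mathcal G$ and every $t\in[\min\mathbf a,\max\mathbf a]$ at distance at least $\delta$ from $\mathbf a$.

*Step 2: configurations with a gap.* Put $\ell'=\ell-D-2$. Cut $[-\ell',\ell']$ into $n$ equal cells and fix a nonzero $t_i$ in the $i$-th cell. With independent $\upsilon_i$ uniform on $[0,1/s]$, set

$$b_i=\operatorname{sgn}(t_i)\Big(\sqrt{t_i^2+s^2/4}+\upsilon_i\Big).$$

Then $s/2\le|b_i|\le\ell-D-1$. So $\mathbf b$ has the required gap, and it lies in $[\min\mathbf a,\max\mathbf a]$ for every regular $\mathbf a$.

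The density $Q$ of $\mathbf b$ is a product of factors bounded by $s$. Let $\Omega$ consist of the pairs $(\mathbf a,\mathbf b)\in\mathcal G\times\operatorname{supp}Q$ whose $2n$ points are at least $\delta$ apart. For fixed $\mathbf a\in\mathcal G$, separation fails with probability at most $3n^2\delta s\le1/2$. Thus $(P\otimes Q)(\Omega)\ge1/8$.

*Step 3: the logarithmic potential.* Let $(\mathbf a,\mathbf b)\in\Omega$, and let $n_a(t),n_b(t)$ count the points not exceeding $t$. Put

$$g(\zeta)=\sqrt{\zeta^2-s^2/4}-\zeta,$$

with the branch in $\mathbb C_+$ that vanishes at infinity. On the real axis,

$$\operatorname{Im}g(t)=\sqrt{(s^2/4-t^2)_+},\qquad t+\operatorname{Re}g(t)=\operatorname{sgn}(t)\sqrt{(t^2-s^2/4)_+}.$$

By the maximum principle, $0\le\operatorname{Im}g\le s/2$ in $\mathbb C_+$.

The function $t+\operatorname{Re}g(t)$ changes by at most $2$ over a distance $1/s$. Hence, on $\mathcal W$,

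$$n_b(t)=\ell+t+\operatorname{Re}g(t)+O(D),\qquad n_a(t)=\ell+t+O(D).$$

Outside $\mathcal W$ we have $n_b=n_a$ and $\operatorname{Re}g(t)=O(s^2/|t|)$.

The Schwarz formula gives $\int_{\mathbb R}\operatorname{Re}g(t)\,(\zeta-t)^{-1}dt=-i\pi g(\zeta)$. Integrating by parts, we find for $\zeta\in\mathcal W+i\delta$ that

$$\log\Big|\frac{Z_b(\zeta)}{Z_a(\zeta)}\Big|=\operatorname{Re}\int_{\mathbb R}\frac{n_b(t)-n_a(t)}{\zeta-t}\,dt=\pi\operatorname{Im}g(\zeta)+O\big(D\log(\ell/\delta)\big).$$

The error is $O(\log^2s)$. Take $\zeta=c+i\delta$, where $c$ is one of the $2n$ points. The factor belonging to $c$ has modulus $\delta$. By separation, removing $i\delta$ from all other factors changes the modulus of the ratio by a factor of at most $\prod_{j\ge1}(1+j^{-2})$ in either direction. Therefore

$$\Big|\frac{Z_b(a_j)}{Z_a'(a_j)}\Big|\lesssim e^{\pi s/2},\qquad\Big|\frac{Z_a(b_i)}{Z_b'(b_i)}\Big|\lesssim1. \tag{13}$$

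*Step 4: the correction.* For $|I|=|J|\le k$ let $d_{I,J}=\det[(b_i-a_j)^{-1}]_{i\in I,j\in J}$. Cauchy's formula gives $s^{-C}\le|d_{I,J}|\le s^C$ on $\Omega$. Extracting row and column factors, and using (13) and (12), we obtain on $\Omega$

$$|c_{I,J}|\lesssim d_{I,J}^2\prod_{i\in I}\Big|\frac{Z_a(b_i)}{Z_b'(b_i)}\Big|\prod_{j\in J}\Big|\frac{Z_b(a_j)}{Z_a'(a_j)}\Big|\lesssim e^{k\pi s/2}, \tag{14}$$

$$\frac{P(\mathbf a)}{P(\mathbf a^{J\to I})}=d_{I,J}^{-2}\,\frac{\prod_{j\in J}\mu_j}{\prod_{i\in I}F(b_i)}\lesssim1. \tag{15}$$

Define a positive measure $\nu$ and a signed measure $\tilde\nu$ on $\mathcal W^n$ by

$$\nu(\phi)=\int_\Omega P(\mathbf a)Q(\mathbf b)\,\phi(\mathbf b)\,d\mathbf a\,d\mathbf b,$$

$$\tilde\nu(\phi)=\sum_{|I|=|J|\le k}\int_\Omega P(\mathbf a)Q(\mathbf b)\,c_{I,J}\,\phi(\mathbf a^{J\to I})\,d\mathbf a\,d\mathbf b .$$

By Lemma 2, they agree on every $f_r$ with $r\in\mathcal R_k$, including the constant $1$. For $\phi\ge0$, inequality (15) gives

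$$\int_\Omega P(\mathbf a)Q(\mathbf b)\,\phi(\mathbf a^{J\to I})\lesssim\int_{\mathcal W^{2n}} Q(\mathbf b)\,(P\phi)(\mathbf a^{J\to I})\le(2\ell s)^{|I|}\int_{\mathcal W^n} P\phi .$$

In the last step we integrated out the discarded $a_j$ and the unused $b_i$, and bounded the density of each used $b_i$ by $s$.

There are at most $s^C$ pairs $(I,J)$. Together with (14), this shows that $\epsilon|\tilde\nu|\le P$ as measures, for some $\epsilon=\exp(-k\pi s/2-C\log^2s)$. Consequently

$$P^*=P-\epsilon\tilde\nu+\epsilon\nu$$

is a probability law, is $k$-equivalent to $P$, and dominates $\epsilon\nu$. The measure $\nu$ has mass at least $1/8$ and is carried by configurations with the required gap. ∎

## Appendix B: the one-channel hypothesis

For $\sigma\ge0$ and real $\tau$, put $\kappa=\sqrt{y^2+2\sigma y+\tau^2}$. Integrating first over $u\in\mathbb R$ and then over $v>0$ gives

$$J(y):=\iint e^{-yx-\sigma v+i\tau u}\,\frac{du\,dv}{2\pi v^2}=\frac{e^{-\kappa}}{y}.$$

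The mean of $e^{-\sigma v+i\tau u}$ under (3) is therefore

$$(y\cosh y-\sinh y)J-y\sinh y\,\partial_yJ=e^{-\kappa}\Big(\cosh y+\frac{y+\sigma}{\kappa}\sinh y\Big).$$

Substitute $y=2\pi\eta$, $\sigma=\pi(pq-\eta^2)/\eta$ and $\tau=\pi(q-p)$. Then $\kappa=\pi(p+q)$, and the mean becomes

$$e^{-\pi(p+q)}\Big(\cosh y+\frac{pq+\eta^2}{\eta(p+q)}\sinh y\Big).$$

This equals the right side of (8) for $(z_1,z_2)=(i\eta,-i\eta)$ and $(w_1,w_2)=(ip,-iq)$.

The values $p,q>\eta$ cover the region $\sigma>|\tau|$. By uniqueness for the Laplace transform in $v$ and then for the Fourier transform in $u$, the transform on this region determines the law. Formula (4) and tightness now show that the GUE law of $G_1$ converges weakly to (3), in agreement with [3]. For $m=1$, the hypothesis of Theorem 3 is thus equivalent to weak convergence to (3).

## References

[1] Y. V. Fyodorov, *On the density of complex eigenvalues of Wigner reaction matrix in a disordered or chaotic system with absorption*, Acta Phys. Pol. A **144** (2023) 447; arXiv:2308.05682.

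[2] Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.

[3] Y. V. Fyodorov and D. V. Savin, *Statistics of impedance, local density of states, and reflection in quantum chaotic systems with absorption*, JETP Lett. **80** (2004) 725.

[4] Y. V. Fyodorov, M. A. Skvortsov and K. S. Tikhonov, *Resonances in a single-lead reflection from a disordered medium: σ-model approach*, arXiv:2211.03376.

[5] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Relat. Fields **163** (2015) 61.

[6] Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock, *Universal K-matrix distribution in β=2 ensembles of random matrices*, arXiv:1304.4368.

[7] E. Strahov and Y. V. Fyodorov, *Universal results for correlations of characteristic polynomials: Riemann–Hilbert approach*, Commun. Math. Phys. **241** (2003) 343.

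[8] A. Borodin and E. Strahov, *Averages of characteristic polynomials in random matrix theory*, Commun. Pure Appl. Math. **59** (2006) 161.

[9] A. Borodin, G. Olshanski and E. Strahov, *Giambelli compatible point processes*, Adv. Appl. Math. **37** (2006) 209.

[10] T. Tao, *The alternative hypothesis for unitary matrices*, blog post (2019); J. C. Lagarias and B. Rodgers, *Higher correlations and the alternative hypothesis*, Q. J. Math. **71** (2020) 257.

[11] B. Rodgers and H. S. Vallabhaneni, *Autocorrelations of characteristic polynomials for the Alternative Circular Unitary Ensemble*, arXiv:2301.00268.

[12] P. Deift, A. Its and X. Zhou, Ann. of Math. **146** (1997) 149.

[13] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995, Chapter I.

[14] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010, Chapter 3 and Section 4.2.

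[15] R. G. Edwards and A. D. Sokal, *Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm*, Phys. Rev. D **38** (1988) 2009.

[16] D. W. Farmer, *Long mollifiers of the Riemann zeta-function*, Mathematika **40** (1993) 71.
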